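# The exact limit of data transformation in nonparametric splicing point estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Beta kernel; Data transformation; Large deviations; Lower bound; Splicing point

**Abstract.** We determine how accurate the shifted beta kernel estimator of a splicing point can be made by transforming the data. The density has a fixed downward jump, whose location is averaged over the search interval. The tuning is nonrandom, with bandwidth $b\to0$, $nb^{1/2}\to\infty$ and shift $o(b^{1/2})$. The transformation may be any nonrandom continuous strictly increasing map that keeps the search interval away from 0 and 1, and it may change arbitrarily with the sample size $n$. No such choice gives an error of smaller order than $\sqrt{\ln n}/n$, and the asymptotic variance has an explicit lower bound. For a density that is nonincreasing on the search interval, the bound is attained by smoothed staircase transformations, which use the shape of the density but not the splicing point.

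## 1. Introduction

Composite models for insurance losses use one distribution below a splicing point and another above it. Funke and Hirukawa (2026a) treat this point as a jump of the density and locate it with shifted gamma kernels. Funke and Hirukawa (2026b), henceforth FH, first transform the losses to $[0,1]$, which enlarges the jump, and then use shifted beta kernels. They leave the optimal transformation undetermined and choose among log–logistic transformations by simulation.

For a fixed smooth transformation, the theory in FH permits standard errors $n^{-1+\varepsilon}$ with $\varepsilon>0$. Earlier kernel estimators of jump locations include those of Wu and Chu (1993) for regression and Chu and Cheng (1996) for densities. The benchmark rate is $1/n$, known for parametric densities (Chernoff and Rubin, 1956) and for nonparametric regression (Loader, 1996). In change plane models, smoothed estimators remain asymptotically normal at rates arbitrarily close to $1/n$ (Mukherjee et al., 2020). One might hope that a good transformation does the same for the estimator of FH.

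We show that no nonrandom transformation does, under the conditions of Section 3.1. The limit is $\sqrt{\ln n}/n$ on average over the splicing point. For nonincreasing densities we find the exact constant and transformations that attain it, both with and without the centering rule imposed by FH. We also find the sharp bandwidth threshold for asymptotic normality under a fixed smooth transformation.

The logarithm comes from spurious peaks of the diagnostic function. This is the mechanism behind the law of Erdős and Rényi (1970) and its versions for empirical processes (Deheuvels and Mason, 1992). The main difficulty is that an irregular transformation can change the shape of the kernel on the original scale, so no expansion is available in advance. We overcome it with a rigidity argument. A transformation that achieves the rate $\sqrt{\ln n}/n$ must be asymptotically linear across most kernel windows.

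Section 2 describes the model and the estimator. Section 3 states the main results, and Section 4 applies them to the log–logistic family. Section 5 concludes. All proofs are in the Appendix.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $|B|$ for the Lebesgue measure of a set $B$. The symbols $c$ and $C$ denote positive constants that may change between occurrences.

## 2. Methodology

### 2.1. Setup

The search interval $I_0=[\underline t,\bar t]$ has midpoint $t_M$ and lies in the interior of a compact interval $I_1\subset(0,\infty)$. When the splicing point is $t\in I_0$, the loss density satisfies

$$f_t(x)=g(x)+d\,\mathbf 1\{x<t\},\qquad x\in I_1. \tag{1}$$

Outside $I_1$ it is unrestricted, apart from joint measurability in $(t,x)$. The law of the sample is $P_t$. We write $\mathbf P$ for the joint law when the splicing point $\tau$ is uniform on $I_0$ and the sample follows $P_\tau$.

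### 2.2. Estimation procedure

Let $K_y$ be the density of $\mathrm{Beta}\{y/b+1,(1-y)/b+1\}$. Given a transformation $T$ and a shift $\Delta>0$, the diagnostic function of FH is

$$\hat J(y)=\frac1n\sum_{i=1}^n\big[K_{y-\Delta}\{T(X_i)\}-K_{y+\Delta}\{T(X_i)\}\big].$$

The estimator is $\hat t=T^{-1}(\hat y)$, where $\hat y$ is any measurable maximizer of $|\hat J|$ on $T(I_0)$.

## 3. Large-sample properties

### 3.1. Regularity conditions

**Assumption 1.** $X_1,\dots,X_n$ are i.i.d. with density (1), where $g$ is positive and Lipschitz on $I_1$ and $d>0$. Neither depends on $n$.

**Assumption 2.** $T=T_n:\mathbb R_+\to[0,1]$ is nonrandom, continuous and strictly increasing. For some $a>0$, $T_n(I_0)\subset[a,1-a]$ for all $n$.

**Assumption 3.** The sequences $b$ and $\Delta$ are nonrandom, with $b\to0$, $nb^{1/2}\to\infty$ and $\Delta=o(b^{1/2})$.

The triple $(T_n,b,\Delta)$ may be chosen with full knowledge of $g$ and $d$. Assumption 2 requires no differentiability and allows unbounded magnification of the jump. Assumption 3 is weaker than Assumption 4 of FH.

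We call $T$ *centered* if $T(t_M)=1/2$, as FH require. We call it *smooth* if it has a positive Lipschitz derivative on $I_1$. FH also require $T'<1$ on $I_0$. We do not impose this, and any fixed smooth $T$ satisfies it once losses are expressed in a small enough currency unit.

### 3.2. A lower bound over all transformations

Put $\psi(z)=z\phi(z)$ and define

$$\Lambda(\xi)=\int_{\mathbb R}\{e^{\xi\psi(z)}-1\}\,dz,\qquad H(p,q)=\sup_{\xi\in\mathbb R}\{\xi q\phi(0)-p\Lambda(\xi)\},\quad p,q>0.$$

The quantity $H(p,q)$ is the large deviation cost for a flat density of height $p$ to imitate a jump of size $q$. The function $\Lambda$ is even, smooth, strictly convex and superlinear, with $\Lambda(0)=0$. Hence $H$ is finite, positive, convex and homogeneous of degree one. It is strictly decreasing in $p$ and strictly increasing in $q$. Let

$$V(t)=\frac{3\sqrt\pi\,\{g(t)+d/2\}}{4d^2},\qquad H_1(t)=H\{g(t)+d,\,d\},\qquad H_2(t)=\begin{cases}H_1(\underline t),&t<t_M,\\ H_1(t),&t\ge t_M,\end{cases}$$

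and set $v_j(t)=V(t)/H_j(t)$ for $j=1,2$.

**Theorem 1** (*Lower Bound*). *Let Assumptions 1–3 hold, and put $Z_n=n(\hat t-\tau)/\sqrt{v_1(\tau)\ln n}$. Then*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\mathbf E\min(Z_n^2,M)\ge1. \tag{2}$$

*If $Z_n$ is tight under $\mathbf P$, then also*

$$\limsup_{n\to\infty}\mathbf P(|Z_n|\le z)\le2\Phi(z)-1\quad\text{for every }z>0. \tag{3}$$

*If every $T_n$ is centered, both statements also hold with $v_2$ in place of $v_1$.*

**Remark 1.** The bound $v_1(t)$ depends only on the two heights of the original density at the splicing point, so no amount of magnification lowers it. Since $\Lambda(\xi)\sim\xi^2/(8\sqrt\pi)$ at zero, as $d\to0$ we have

$$H(p,d)\sim\frac{d^2}{\sqrt\pi\,p},\qquad v_1(t)\sim\frac{3\pi g(t)^2}{4d^4}. \tag{4}$$

### 3.3. Asymptotic normality and optimal transformations

For a smooth $T$, define

$$h=\frac{\sqrt{T(1-T)}}{T'},\qquad \omega=\frac{h}{T(1-T)},\qquad \Gamma_T(t)=\inf_{x\in I_0}h(x)\,H\Big\{f_t(x),\,d\,\frac{\omega(t)}{\omega(x)}\Big\}.$$

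**Theorem 2** (*Bandwidth Threshold*). *Let Assumptions 1–3 hold with a fixed smooth $T$, and let $t$ be interior to $I_0$. The following hold under $P_t$.*

*(i) If $\limsup nb^{1/2}\Gamma_T(t)/\ln n<1$, then $|\hat t-t|/b^{1/2}\to\infty$ in probability.*

*(ii) If $\liminf nb^{1/2}\Gamma_T(t)/\ln n>1$ and $nb^{3/2}\to0$, then*

$$\sqrt{n/b^{1/2}}\,(\hat t-t)\xrightarrow{d}N\{0,V(t)h(t)\}.$$

The variance in (ii) is that of Theorem 2 in FH. What is new is the threshold, below which the normal limit fails by (i). As the bandwidth decreases to the threshold, the asymptotic variance of $\hat t$ decreases to $v_T(t)\ln n/n^2$, where

$$v_T(t)=V(t)h(t)/\Gamma_T(t).$$

**Theorem 3** (*Attainment*). *Let Assumption 1 hold with $g$ nonincreasing on $I_0$. For every $\varepsilon>0$ there are a fixed smooth $T$, a constant $\beta>0$ and a set $U$ with $|U|\le\varepsilon$ such that, for $b=(\beta\ln n/n)^2$ and $\Delta=o(b^{1/2})$,*

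$$\frac{n(\hat t-t)}{\sqrt{\ln n}}\xrightarrow{d}N\{0,(1+\varepsilon)v_1(t)\}\quad\text{under }P_t,\text{ for every }t\in I_0\setminus U.$$

*The same holds with $v_2$ and a centered $T$. In both cases some sequence $(T_n,b,\Delta)$ satisfying Assumptions 2 and 3 gives $Z_n\xrightarrow{d}N(0,1)$ under $\mathbf P$, so (2) and (3) are sharp.*

**Remark 2.** A transformation controls two things. Its slope sets the local window width $b^{1/2}h$, and its level sets the weight $1/\{T(1-T)\}$ that the beta kernel gives to a peak. The construction makes both $h$ and $T(1-T)$ nearly proportional to $1/H_j$ outside $U$. It does so with a smoothed staircase, whose gently sloping treads fix the width and whose narrow risers fix the level. On the left half of $I_0$, a centered transformation cannot have an increasing weight. This accounts for the difference between $v_1$ and $v_2$.

## 4. The log–logistic family

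FH use $T_\theta(x)=1/\{1+(x/t_M)^{-\theta}\}$. They observe that reducing $\theta$ magnifies the jump but inflates the variance at a given bandwidth. The threshold also depends on $\theta$, and accounting for it settles this trade-off asymptotically.

**Corollary 1.** *Let Assumption 1 hold, let $t$ be interior to $I_0$, and suppose that $xf_t(x)$ attains its maximum over $I_0$ at $\underline t$. Then*

$$v_{T_\theta}(t)=\frac{V(t)}{H\{\kappa\,\underline t f_t(\underline t)/t,\ d/\kappa^2\}},\qquad \kappa=\frac{\cosh\{(\theta/2)\ln(\underline t/t_M)\}}{\cosh\{(\theta/2)\ln(t/t_M)\}},$$

*and $v_{T_\theta}(t)$ is strictly increasing in $\theta$.*

This ordering agrees with the general pattern in Table 1 of FH, although their cross-validated bandwidths are not covered by the corollary.

The whole family can nevertheless be far from optimal. For a Pareto shape $g(x)\propto x^{-1-\alpha}$ with $\alpha>0$, the hypothesis holds for small $d$, and (4) gives

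$$\lim_{d\to0}\frac{\inf_{\theta>0}v_{T_\theta}(t)}{v_1(t)}=(t/\underline t)^\alpha.$$

The loss of efficiency thus grows as the splicing point moves into the tail.

## 5. Conclusion

Under Assumptions 1–3, data transformation cannot take the shifted beta kernel estimator beyond the rate $\sqrt{\ln n}/n$ on average over the splicing point. For nonincreasing densities, the exact variance constant is $v_1$, or $v_2$ under centering. The optimal transformations use $g$ and $d$, so they serve as a benchmark. The results are asymptotic and do not cover transformations or bandwidths selected from the data.

## Appendix. Proofs

### A.1. Preliminary lemmata

Write $L=\ln n$, $\varsigma(y)=2b^{-1/2}\arcsin\sqrt y$ and $S=\varsigma\circ T$. For $s=\varsigma(y)$ and $u=\varsigma(v)$, put

$$w(s)=\frac1{y(1-y)},\qquad k(s,u)=\frac b{2\Delta}\{K_{y-\Delta}(v)-K_{y+\Delta}(v)\},\qquad D(s)=\sum_ik\{s,S(X_i)\}.$$

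Then $\hat s=S(\hat t)$ maximizes $|D|$ on $S(I_0)$. Denote this maximum by $D^*$.

**Lemma A1.** *Let $\sigma=\sqrt{by(1-y)}$, $\delta=\Delta/\sigma$ and $\psi_\delta(z)=\{\phi(z-\delta)-\phi(z+\delta)\}/(2\delta)$. Uniformly in $y\in[a/2,1-a/2]$ and $v\in[0,1]$,*

$$\partial_s^jk(s,u)=w(s)\psi_\delta^{(j)}(s-u)+O(b^{1/2}e^{-2|s-u|}),\qquad 0\le j\le3.$$

*Proof.* Put $z=s-u$. We first show that, for complex $\zeta$ with $|\zeta|\le2$,

$$\sigma K_{y+\sigma\zeta}(v)=\phi(z+\zeta)+O(b^{1/2}e^{-2|z|}). \tag{5}$$

With $y'=y+\sigma\zeta$, Stirling's formula gives

$$K_{y'}(v)=\frac{1+O(b)}{\sqrt{2\pi by'(1-y')}}\,e^{-\mathrm{KL}/b},\qquad \mathrm{KL}=y'\ln\frac{y'}v+(1-y')\ln\frac{1-y'}{1-v}.$$

If $|z|\le b^{-1/8}$, Taylor expansion gives $\mathrm{KL}/b=(z+\zeta)^2/2+O\{b^{1/2}(1+|z|^3)\}$, and (5) follows.

Now let $|z|>b^{-1/8}$. The ratio $|K_{y'}(v)|/K_{\operatorname{Re}y'}(v)$ does not depend on $v\in(0,1)$, so it is bounded by the case $v=y$ just treated. Pinsker's inequality and $|y-v|\ge cb^{1/2}|z|$ give $\sigma|K_{y'}(v)|\le Ce^{-cz^2}$. This proves (5).

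By Cauchy's formula, (5) can be differentiated four times on $|\zeta|\le1$ with the same error. Since $k$ is the average of $-b\,\partial_yK_y(v)$ over $[y-\Delta,y+\Delta]$, the claim holds with $\sigma^j\partial_y^j$ in place of $\partial_s^j$. Finally, $\partial_s=\sigma\partial_y$. The two operators therefore differ by terms $\sigma^i\partial_y^i$, $i<j$, with coefficients $O(b^{1/2})$. ∎

Because $\delta\to0$, it follows that

$$\partial_s^jk(s,u)=w(s)\psi^{(j)}(s-u)+o(1)e^{-2|s-u|},\qquad|\partial_s^jk(s,u)|\le Ce^{-2|s-u|}. \tag{6}$$

Let $\nu$ be the image under $S$ of the measure $n\,dx$ on $I_1$. It has no atoms. Let $\bar\nu$ be $\nu$ plus a point mass $n$ at each endpoint of $S(I_1)$, and define

$$\lambda(s)=2\nu\big([s-\tfrac14,s+\tfrac14]\big),\qquad m(s)=\int e^{-|s-u|}\,\bar\nu(du).$$

We write $\lambda_x,m_x,w_x$ for the values of $\lambda,m,w$ at $S(x)$. Clearly $\lambda\le Cm$, $m(s')\le e^{|s-s'|}m(s)$ and $\int m\le Cn$. The point masses dominate the contribution of data outside $I_1$, so

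$$n\int e^{-|s-S(x)|}f_t(x)\,dx\le Cm(s),\qquad s\in S(I_1),\ t\in I_0. \tag{7}$$

A *cell* is an interval $[i/4,(i+1)/4)$ with $i\in\mathbb Z$. The cell containing $s$ has $\nu$-mass at most $\lambda(s)/2$.

We shall repeatedly use the following *locality* property. Let $x=x_n\in I_0$, $s=S(x)$ and $m_x=o(n)$. For fixed $R$, the interval $[s-R,s+R]$ eventually lies in $S(I_1)$, and its preimage has length at most $e^Rm_x/n\to0$. By (6) and (7), observations outside it contribute at most $Ce^{-R}m_x$ to the mean of $|D^{(j)}(s)|$. Letting $R\to\infty$ gives, for fixed $z$,

$$E_xD^{(j)}(s+z)=w_x\int\psi^{(j)}(s+z-u)\big[g(x)+d\mathbf 1\{u<s\}\big]\nu(du)+o(m_x). \tag{8}$$

Call a sequence $x=x_n\in I_0$ *regular* if $\lambda_x\to\infty$, $m_x=O(\lambda_x)$, $m_x=o(n)$, and $\nu\{S(x)+\cdot\}/\lambda_x$ converges vaguely to Lebesgue measure. Let $P_t^\circ$ denote the model with a Poisson sample size of mean $n$.

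**Lemma A2.** *Let $x=x_n$ be regular and put $s=S(x)$.*

*(a) Under $P_x$, $D^{(j)}(s+z)/(w_x\lambda_x)\to d\phi^{(j)}(z)$ in probability, uniformly on compact sets, for $j\le2$. Moreover,*

$$\frac{D'(s)-E_xD'(s)}{w_xd\phi(0)\sqrt{\lambda_xV(x)}}\xrightarrow{d}N(0,1).$$

*(b) Suppose that $t=t_n$ satisfies $|S(t)-s|\to\infty$ and that $q=q_n$ stays in a compact subset of $(0,\infty)$. Then*

$$-\ln P_t^\circ\{D(s)\ge q\phi(0)w_x\lambda_x\}=\lambda_x\big[H\{f_t(x),q\}+o(1)\big].$$

*The right side is also a lower bound for $-\ln P_t\{|D(s)|\ge q\phi(0)w_x\lambda_x\}$.*

*Proof.* (a) Since $m_x=O(\lambda_x)$, vague convergence extends to piecewise continuous integrands of order $e^{-2|u|}$. The means converge by (8), because $\int\psi=0$ and $\int_z^\infty\psi=\phi(z)$. The variances are $O(\lambda_x)$. The bound on the third derivative in (6), together with (7), makes the convergence uniform.

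The summands of $D'(s)$ are bounded. Since $\psi'$ is even and $\int(\psi')^2=3/(8\sqrt\pi)$,

$$\operatorname{Var}D'(s)=w_x^2\lambda_x\Big[\frac{3\{g(x)+d/2\}}{8\sqrt\pi}+o(1)\Big]+O(m_x^2/n).$$

The Lindeberg theorem gives the normal limit.

(b) In the same way, for every real $\xi$,

$$\ln E_t^\circ e^{\xi D(s)/w_x}=n\int\big(e^{\xi k\{s,S(x')\}/w_x}-1\big)f_t(x')\,dx'=\lambda_x\{f_t(x)\Lambda(\xi)+o(1)\}.$$

The Gärtner–Ellis theorem states that if normalized cumulant generating functions have a finite differentiable limit on $\mathbb R$, then a large deviation principle holds with the Legendre transform of that limit as rate (Dembo and Zeitouni, 1998, Theorem 2.3.6). Apply it along subsequences on which $f_t(x)$ and $q$ converge. The last assertion follows from Chernoff's inequality, the evenness of $\Lambda$, and $E_te^{\xi D(s)}\le E_t^\circ e^{\xi D(s)}$. ∎

**Lemma A3.** *Let $B=B_n\subset I_0$ satisfy $|B|\ge c$ and $\sup_B\lambda_x=O(L)$. Fix $\eta>0$ and $\iota\in\{0,1\}$. Suppose that sequences $t=t_n$ and $\ell=\ell_n$ satisfy*

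$$P_t^\circ\big[D\{S(x)+\iota\}\ge\ell\big]\ge n^{\eta-1}\quad\text{for all }x\in B.$$

*Then $P_t(D^*\ge\ell-1)\to1$.*

*Proof.* The set $S(B)$ has $\nu$-mass at least $cn$, and each cell that it meets has mass $O(L)$. We can therefore select $cn/L^2$ points of $\{S(B)+\iota\}\cap S(I_0)$ that are more than $2L$ apart.

At each selected point, remove from $D$ the observations at distance greater than $L$. By (6), this changes $D$ by less than $1/2$ when the sample size is at most $2n$. Under $P_t^\circ$ the truncated sums are independent, and each reaches $\ell-1/2$ with probability at least $n^{\eta-1}/2$. The probability that none does is at most $\exp(-cn^\eta/L^2)$. Conditioning on sample size $n$ multiplies this bound by $O(\sqrt n)$. ∎

Lemmata A2 and A3 apply along arbitrary sequences. They therefore hold uniformly over any sets all of whose sequences meet the hypotheses.

### A.2. Proof of Theorem 1

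Suppose first that $Z_n$ is tight. Put $s=S(\tau)$. Stochastic orders refer to $\mathbf P$.

**Step 1: basic estimates.** The law of $s$ is bounded by $\nu/(n|I_0|)$, and $S(I_0)$ meets $O(b^{-1/2})$ cells. Summing over cells gives

$$\mathbf P(\lambda_\tau\le A)\le\frac{CA}{nb^{1/2}},\qquad \mathbf E\frac{m_\tau}{\lambda_\tau}\le\frac Cn\sum_{\text{cells}}\sup_{\text{cell}}m\le C.$$

Thus $\lambda_\tau\to\infty$ in probability and $m_\tau=O_p(\lambda_\tau)$.

Let $r=A\sqrt L/n$ and $W=S([\tau-r,\tau+r]\cap I_0)$. A given point belongs to $W$ with probability at most $2r/|I_0|$. By (6) and (7),

$$\mathbf E\int_W(|D'|+|D''|)\le C\,\mathbf E\int_Wm\le CA\sqrt L. \tag{9}$$

For large $A$, with probability close to one, $\hat s$ lies in $W$ and is interior to $S(I_0)$. On that event $D'(\hat s)=0$. Hence

$$D'(s)=O_p(\sqrt L),\qquad D^*\le|D(s)|+O_p(\sqrt L). \tag{10}$$

**Step 2: $\lambda_\tau=O_p(L)$.** Given $\tau$, $D'(s)$ is a sum of $n$ bounded i.i.d. variables. Their second moments sum to at least $c\lambda_\tau$, because $\psi'>0$ on $[-1/4,1/4]$. If the variance of the sum is at least $c\lambda_\tau/2$, the Berry–Esseen inequality gives

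$$P_\tau\{|D'(s)|\le A\sqrt L\}\le C(A\sqrt L+1)/\sqrt{\lambda_\tau}.$$

Otherwise $|E_\tau D'(s)|\ge\sqrt{cn\lambda_\tau/2}$, and Chebyshev's inequality bounds the same probability by $O(1/n)$ when $\lambda_\tau\ge L$. Therefore, for $A\ge1$,

$$\mathbf P(\lambda_\tau>A^4L)\le\mathbf P\{|D'(s)|>A\sqrt L\}+C/A+o(1).$$

The claim follows from (10).

**Step 3: $L=O_p(\lambda_\tau)$.** Suppose not. By Step 1, along a subsequence there are a constant $A$ and sets $B\subset I_0$ with $|B|\ge c$ on which $m_x\le A\lambda_x$ and $1\le\lambda_x=o(L)$ uniformly. Let $\lambda_*$ be a median of $\lambda_x$ on $B$.

Fix a large $M$. For $x\in B$, put $j=\lceil M(\lambda_x+\sqrt L)\rceil$. Under any $P_t^\circ$, the number of points $S(X_i)$ within $1/4$ of $S(x)$ is Poisson with mean between $c\lambda_x$ and $C\lambda_x$. It equals $j$ with probability at least

$$\exp\{-C\lambda_x-j\ln(Cj/\lambda_x)\}=n^{-o(1)}.$$

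Indeed, the exponent is $O(\lambda_x)$ if $\lambda_x\ge\sqrt L$ and $O(\sqrt L\ln L)$ otherwise.

Each of these points adds at least $c$ to $D\{S(x)+1\}$. Independently, with probability at least $1/2$, the other points contribute at most $CA\lambda_x$ in absolute value. Apply Lemma A3 to $\{x\in B:\lambda_x\ge\lambda_*\}$. For every large $M$, we obtain $D^*\ge cM(\lambda_*+\sqrt L)$ with probability tending to one, where $c$ does not depend on $M$.

On the other hand, the event $\{\tau\in B,\ \lambda_\tau\le\lambda_*\}$ has probability bounded away from zero. On it, (7) and (10) give $D^*=O_p(\lambda_*+\sqrt L)$. This is a contradiction.

**Step 4: rigidity.** Define

$$\Psi(x)=\int\psi'\{S(x)-u\}\big[g(x)+d\mathbf 1\{u<S(x)\}\big]\nu(du).$$

The conditional variance of $D'(s)$ is $O_p(L)$, so (10) gives $E_\tau D'(s)=O_p(\sqrt L)$. By (8),

$$\Psi(\tau)=o_p(L). \tag{11}$$

Fix $M$ and consider the block $I'=[\tau,\tau+ML/n]$, which lies in $I_0$ with probability tending to one. Let $S(I')=[s_1,s_2]$, and let $\nu'$ be the restriction of $\nu$ to this interval. Its mass is $ML$. Put $m_*=m(s_1)+m(s_2)$. Both endpoints of $I'$ are uniform on $I_0$ up to $o(1)$ in total variation. Hence $m_*/L$ is tight, with limiting tail bounds that do not depend on $M$.

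On $I'$ we have $|\Psi(x)|\le Cm_x\le C(ML+m_*)$. By (11) and Fubini's theorem, the average of $\min(|\Psi|/L,1)$ over $I'$ tends to zero in mean. Consequently,

$$n\int_{I'}\Psi(x)\,dx=o_p(L^2).$$

The left side is a double integral against $\nu'\otimes\nu$. Its part with $u\notin[s_1,s_2]$ is at most $Cm_*^2$ in absolute value, because the bound $|\psi'(z)|\le Ce^{-|z|}$ factorizes across each endpoint. In the remaining part, $g(x)$ can be replaced by $g(\tau)$ at a cost $o(L^2)$. Since $\psi'$ is even and $\nu$ has no atoms, symmetry then replaces the indicator by $1/2$. Thus

$$\{g(\tau)+d/2\}\iint\psi'(u'-u)\,\nu'(du)\,\nu'(du')\le Cm_*^2+o_p(L^2).$$

Let $\varphi(z)=\pi^{-1/2}e^{-z^2}$. As $\varphi*\varphi=\phi$ and $\psi'=-\phi''$, the double integral equals $\int(\varphi'*\nu')^2$. For $z\in[s_1-1,s_2+1]$,

$$|\varphi'*(\nu-\nu')(z)|\le C\sum_{i=1}^2m(s_i)e^{-|z-s_i|}.$$

Put $\mathcal E(u)=\int_{u-1}^{u+1}(\varphi'*\nu)^2$. Summing over cells as in Step 1, we obtain

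$$\int\frac{\mathcal E}{\lambda}\,d\nu'\le C\int_{s_1-1}^{s_2+1}(\varphi'*\nu)^2\le Cm_*^2+o_p(L^2),$$

where $C$ does not depend on $M$.

Now draw $\tau'$ uniformly from $I'$. Given $\tau$, the mean of $\mathcal E\{S(\tau')\}/(\lambda_{\tau'}L)$ is at most $C(m_*/L)^2/M+o_p(1)$. The laws of $\tau'$ and $\tau$ differ by $o(1)$ in total variation. Applying Markov's inequality and letting $M\to\infty$ gives $\mathcal E(s)=o_p(\lambda_\tau L)$. By Step 3,

$$\mathcal E(s)=o_p(\lambda_\tau^2). \tag{12}$$

Consider a deterministic sequence $x$ with $cL\le\lambda_x\le CL$, $m_x=O(L)$ and $\mathcal E\{S(x)\}=o(L^2)$. The measures $\mu_n=\nu\{S(x)+\cdot\}/\lambda_x$ satisfy $\int e^{-|u|}d\mu_n\le C$, so they are vaguely relatively compact. Any limit $\mu$ has $\varphi'*\mu=0$ on $[-1,1]$. Since $\varphi*\mu$ is entire, it is constant. Uniqueness of the Laplace transform of $e^{-u^2}\mu(du)$ shows that $\mu$ is a multiple of Lebesgue measure. The multiple is one, because $\mu_n([-1/4,1/4])=1/2$. Hence the sequence is regular.

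Combining this with Steps 1–3 and (12) gives the following. For each $\varepsilon>0$ there are sets $G_n\subset I_0$, with $|I_0\setminus G_n|\le\varepsilon$ eventually, such that every sequence in $G_n$ is regular and $\lambda_x/L$ is bounded away from zero and infinity on $G_n$. In particular, (10) and Lemma A2(a) give

$$D^*=d\phi(0)w_\tau\lambda_\tau\{1+o_p(1)\}. \tag{13}$$

**Step 5: the least window size.** Take $j=1$, or $j=2$ in the centered case. We claim that

$$\lambda_\tau H_j(\tau)\ge\{1-o_p(1)\}L. \tag{14}$$

Suppose that (14) fails for $j=1$. Along a subsequence there are $\eta>0$ and sets $B\subset G_n$ with $|B|\ge c$ on which $\lambda_xH_1(x)\le(1-3\eta)L$. Fix a small $\gamma>0$. By the pigeonhole principle we may assume, after reducing $c$, that each coordinate of $(x,w_x,\lambda_x/L)$ varies by at most $\gamma$ on $B$.

Let $B_-$ and $B_+$ be the leftmost and rightmost thirds of $B$ by measure. For $x\in B_-$ and $t\in B_+$ we have $f_t(x)=g(x)+d$, and $S(t)-S(x)\to\infty$ by locality. Put $\ell_t=(1+\gamma)d\phi(0)w_t\lambda_t$. Lemma A2(b) and homogeneity give

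$$-\ln P_t^\circ[D\{S(x)\}\ge\ell_t]=H\big[\lambda_x\{g(x)+d\},\,(1+\gamma)d\lambda_tw_t/w_x\big]+o(L). \tag{15}$$

For small $\gamma$ this is at most $(1-\eta)L$. By Lemma A3, $P_t(D^*\ge\ell_t-1)\to1$ uniformly on $B_+$. This contradicts (13).

Next, let $T_n$ be centered and suppose that (14) fails for $j=2$. For some $\eta>0$ and all small $\gamma$, along a subsequence there are sets $B_+\subset G_n\cap[\underline t+2\gamma,t_M]$ with $|B_+|\ge c$ on which $\lambda_tH_1(\underline t)\le(1-3\eta)L$. Enlarge $G_n$ if necessary. The case $j=1$ then supplies $B_-\subset G_n\cap[\underline t,\underline t+\gamma]$ with $|B_-|\ge\gamma/2$ on which $\lambda_xH_1(\underline t)\ge(1-\eta)L$.

For $x\in B_-$ and $t\in B_+$ we have $\lambda_x\ge\lambda_t$. Also $w_x\ge w_t$, since $T(x)<T(t)\le1/2$. By monotonicity of $H$, (15) is at most

$$\lambda_tH\{g(x)+d,(1+\gamma)d\}+o(L)\le(1-\eta)L.$$

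Lemma A3 again contradicts (13).

**Step 6: return to the original scale.** Fix $z>0$, and redefine $W$ using the radius $r(\tau)=z\sqrt{v_j(\tau)L}/n$. Then $|Z_n|\le z$ means $\hat s\in W$. By (9), Step 3 and $m(u)\ge e^{-|u-s|}m(s)$, we have $|W|=O_p(L^{-1/2})$.

On the event $\hat s\in W$, the equation $D'(\hat s)=0$ and Lemma A2(a) yield

$$\sqrt{\lambda_\tau}\,(\hat s-s)=\frac{D'(s)}{w_\tau d\phi(0)\sqrt{\lambda_\tau}}+o_p(1).$$

Given $\tau$, the ratio on the right is asymptotically normal with variance $V(\tau)$. Its mean is unknown, but a normal law gives most mass to an interval of given length when the interval is centered at the mean. With $\Xi=2\Phi-1$, it follows that

$$\mathbf P(|Z_n|\le z)\le\mathbf E\,\Xi\Big\{\tfrac12|W|\sqrt{\lambda_\tau/V(\tau)}\Big\}+o(1). \tag{16}$$

Define $\lambda_0$ in the same way as $\lambda$, with $\nu$ restricted to $S(I_0)$. Then $\int\lambda_0=n|I_0|$. Put

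$$Q=\frac{\mathbf 1\{|\tau-t_M|>n^{-1/2}\}}{2nr(\tau)}\int_W\lambda_0(u)\,du.$$

The function $v_j$ is positive and uniformly continuous on each side of $t_M$, so Fubini's theorem gives $\mathbf EQ\le1+o(1)$. By regularity and locality, $\lambda_0=\lambda_\tau\{1+o_p(1)\}$ uniformly on $W$. Using (14), the argument of $\Xi$ in (16) equals

$$zQ\sqrt{L/\{\lambda_\tau H_j(\tau)\}}+o_p(1)\le zQ+o_p(1).$$

Since $\Xi$ is bounded, increasing and concave on $[0,\infty)$, Jensen's inequality proves (3).

Finally, drop the tightness assumption and suppose that the left side of (2) is $\rho<1$. Choose $n_i\uparrow\infty$ with $\mathbf E\min(Z_{n_i}^2,i)\le\rho+1/i$. This subsequence is tight, and Steps 1–6 apply to it. By (3) and Fatou's lemma, $\rho\ge\int\min(z^2,M)\phi(z)\,dz$ for every $M$. This contradicts $\rho<1$. ∎

### A.3. Proof of Theorem 2

Put $N=nb^{1/2}$, $s=S(t)$ and $\ell=Nd\phi(0)\omega(t)$. Since $S'=1/(b^{1/2}h)$ on $I_1$, every sequence in $I_0$ is regular, with $\lambda_x\sim Nh(x)$ and $w_x\lambda_x\sim N\omega(x)$. By Lemma A2(a), there is a sequence $R_n\to\infty$ such that

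$$\sup_{|z|\le R_n}\big|D(s+z)/\ell-e^{-z^2/2}\big|=o_p(1). \tag{17}$$

(i) There are $\gamma,\eta>0$ and an interval $B\subset I_0$, at positive distance from $t$, on which eventually

$$Nh(x)H\{f_t(x),(1+\gamma)d\omega(t)/\omega(x)\}\le(1-2\eta)L.$$

Lemmata A2(b) and A3 give $P_t\{D^*\ge(1+\gamma)\ell-1\}\to1$. By (17), $|\hat s-s|>R_n$ with probability tending to one.

(ii) Choose $\gamma,\eta>0$ so that eventually, for all $x\in I_0$,

$$Nh(x)H\{f_t(x),(1-2\gamma)d\omega(t)/\omega(x)\}\ge(1+2\eta)L.$$

By Lemma A2(b), $P_t\{|D(u)|\ge(1-2\gamma)\ell\}\le n^{-1-\eta}$ uniformly over $u\in S(I_0)$ with $|u-s|\ge R_n$. A grid of mesh $n^{-\eta/2}$ on this set has $o(n^{1+\eta/2})$ points, so the union bound controls $D$ on the grid.

Since $N\ge cL$, Chernoff's inequality shows that, with probability tending to one, every cell contains at most $CN$ observations from $I_1$. On that event $|D'|\le CN$ on $S(I_0)$, by (6). Hence, with probability tending to one, $|D(u)|\le(1-\gamma)\ell$ for all $u\in S(I_0)$ with $|u-s|\ge R_n$. Now (17) gives $\hat s-s=o_p(1)$, and Lemma A2(a) gives

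$$\hat s-s=\frac{D'(s)}{w_t\lambda_td\phi(0)}\{1+o_p(1)\}.$$

It remains to bound the mean of $D'(s)$. Within $S(I_1)$, the intensity of the transformed sample at $s+z$ is

$$Nh(t)\big[g(t)+d\mathbf 1\{z<0\}+O(b^{1/2}|z|)\big].$$

The function $\psi_\delta'$ integrates to zero on each half-line. Lemma A1 therefore gives $E_tD'(s)=O(Nb^{1/2})$, which is $o(\sqrt N)$ because $nb^{3/2}\to0$. The result follows from Lemma A2(a) and $\hat t-t=b^{1/2}h(t)(\hat s-s)\{1+o_p(1)\}$. ∎

### A.4. Proof of Theorem 3

The function $H_1$ is Lipschitz and nondecreasing on $I_0$. In the uncentered case, take $\bar H=H_1$. In the centered case, take

$$\bar H(x)=\min\{H_1(x),\,H_1(\underline t)+A\max(x-t_M,0)\},$$

with $A$ so large that $\bar H=H_2$ outside an interval of length $\varepsilon/2$. Include that interval and the endpoints of $I_0$ in $U$. In both cases, $\bar H$ is positive, Lipschitz, nondecreasing and at most $H_1$.

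Define a continuous nondecreasing function $\vartheta_*:I_0\to[\pi/2,\pi)$ by

$$\sin^2\vartheta_*(x)=\bar H(\underline t)/\bar H(x).$$

For small $\beta>0$, approximate $\vartheta_*$ by a step function and smooth the steps. This gives a nondecreasing $C^\infty$ function $\vartheta_1$ with $|\vartheta_1-\vartheta_*|\le\beta$, whose derivative vanishes outside intervals of total length $\varepsilon/2$. Add these intervals to $U$. In the centered case $\vartheta_*(t_M)=\pi/2$, and we choose $\vartheta_1(t_M)=\pi/2$. Set

$$\vartheta(x)=\vartheta_1(x)+\frac{\beta}{1+\varepsilon}\int_{t_M}^x\bar H(u)\,du,\qquad T(x)=\sin^2\{\vartheta(x)/2\}.$$

For small $\beta$, $\vartheta$ takes values in $(0,\pi)$, and $T$ extends to a smooth transformation with $T(0)=0$. It is centered in the second case.

We have $T(1-T)=(\sin^2\vartheta)/4$ and

$$h=1/\vartheta'\le h_0:=(1+\varepsilon)/(\beta\bar H),$$

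with equality outside $U$. As $\beta\to0$, $\vartheta\to\vartheta_*$ uniformly. Hence, uniformly in $x\in I_0$ and $t\in I_0\setminus U$,

$$h(x)\frac{\omega(t)}{\omega(x)}=h_0(t)\frac{\sin^2\vartheta(x)}{\sin^2\vartheta(t)}=h_0(x)\{1+o(1)\}.$$

By homogeneity and monotonicity of $H$,

$$\beta\Gamma_T(t)\ge\inf_{x\in I_0}\beta h_0(x)H\big[g(x)+d,\,d\{1+o(1)\}\big]\ge(1+\varepsilon)\{1+o(1)\}.$$

Fix $\beta$ so small that the right side exceeds one. Theorem 2(ii) then applies, and the limiting variance of $n(\hat t-t)/\sqrt L$ is $\beta V(t)h(t)=(1+\varepsilon)V(t)/\bar H(t)$.

For the last assertion, take $\Delta=b^{2/3}$ and let $\varepsilon=\varepsilon_n\to0$ sufficiently slowly. Dominated convergence and a diagonal argument give $Z_n\xrightarrow{d}N(0,1)$, with $\beta\ln n\to\infty$. Assumption 2 holds for small $\beta$, because $\sin^2\vartheta_*\ge H_1(\underline t)/H_1(\bar t)$ for every $\varepsilon$. ∎

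### A.5. Proof of Corollary 1

Put $\chi(x)=\cosh\{(\theta/2)\ln(x/t_M)\}$. Then $T_\theta(1-T_\theta)=1/(4\chi^2)$, $h=2x\chi/\theta$ and $\omega=8x\chi^3/\theta$. By homogeneity,

$$\frac{\Gamma_{T_\theta}(t)}{h(t)}=\inf_{x\in I_0}H\Big\{\frac{\chi(x)}{\chi(t)}\cdot\frac{xf_t(x)}t,\ d\,\frac{\chi(t)^2}{\chi(x)^2}\Big\}.$$

Since $\underline t\,\bar t<t_M^2$, the function $|\ln(x/t_M)|$ has its unique maximum over $I_0$ at $\underline t$. The first argument of $H$ is therefore largest, and the second smallest, at $x=\underline t$. This proves the formula. Finally, $u\tanh(\theta u/2)$ is strictly increasing in $u\ge0$, so $\ln\kappa$ is strictly increasing in $\theta$. Monotonicity of $H$ completes the proof. ∎
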